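# A multirate accelerated gradient method for distributed model predictive control with communication bounds independent of the sampling period

Claude

*Autonomous unpublished manuscript*

***Abstract*— Algorithms for distributed model predictive control (DMPC) exchange predicted trajectories, which get longer as the sampling period gets shorter. We ask whether the total communication needed for a given accuracy must grow as well. We consider a fixed linear plant with quadratic cost and polytopic state and input constraints, discretized by $N$ Euler steps over a fixed prediction time. The initial state lies in the feasible set scaled by a fixed $\beta<1$. We give a deterministic algorithm, with exact local solves, in which each link carries one wavelet coefficient in each direction per round. If the subsystems interact only through their states, the relative dual gap and squared primal error are $O(1/k^2)$ after $k$ rounds, uniformly in $N$. With input coupling they are $O(k^{-\theta})$ for any prescribed $\theta<1$. In contrast, Giselsson's generalized accelerated gradient method sends $N$ vectors per round, and we prove that the best rate for its dual gap that holds uniformly in $N$ is exactly $1/k$.**

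## I. Introduction

In model predictive control, the slow dynamics of the plant determine the prediction time and the fast dynamics determine the sampling period. The number $N$ of prediction steps can therefore be large. For a distributed controller this has two costs: the messages get longer, and more iterations may be needed.

Accelerated dual methods for DMPC are analyzed in [8], [12]. In [6], the scalar step size is replaced by a block-diagonal step matrix whose blocks span the whole horizon, so that local computation is traded for fewer iterations. An $O(1/k^2)$ rate is proved there, with a constant given by a weighted norm of the optimal multipliers. In [7], the local inequality constraints are moved into the subproblems. All these methods send whole trajectories in every iteration. Quantization [13] reduces the number of bits per entry, but not the number of entries. A fixed basis parametrization [11] reduces the number of unknowns, but changes the problem.

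In this paper we ask how much communication is needed as the sampling period tends to zero, for a fixed plant and a fixed margin to the boundary of the feasible set. We first show that the total can be bounded independently of $N$. With state coupling, relative accuracy $\epsilon$ requires only $O(\epsilon^{-1/2})$ real numbers per link, counted over all rounds (Theorem 3). We know of no earlier bound of this kind with state constraints. We then determine what the step matrices of [6] achieve. Suitable ones give an iteration count that is independent of $N$, but of order $1/\epsilon$, and no choice improves the uniform rate (Theorems 4 and 5).

Several ingredients are borrowed. Updating dual blocks periodically at different rates, stabilized by a mixture of delayed iterates, is due to Zhang and Jaillet [15]. Theorem 1 is a last-iterate dual gradient version of their scheme, with the optimistic step of [14] and averaging as in [4]. The basis is a discrete version of Alpert's [1], and exchanging interface terms between neighbors is familiar from optimized Schwarz methods [5]. Comparison with a smoothed solution was used in [10], [3] to obtain grid-independent rates, and [3] also gives lower bounds for optimization over measures. The new step is a frequency-dependent transfer of cost between neighbors, which makes the multirate bound summable when each round carries a single coefficient.

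## II. Problem setup

The plant $\dot x=Ax+Bu$ consists of $M$ subsystems with states $x^i$, inputs $u^i$, and blocks $A_{ij},B_{ij}$. We normalize the prediction time to one and set $h=1/N$ and $A_h=I+hA$. Positive definite block-diagonal cost matrices become identities after local changes of coordinates. The problem of [6] then reads

$$
V:=\min_y\ \frac h2\sum_{t=1}^N\left(|x_t|^2+|u_t|^2\right)\quad\text{s.t.}\quad x_t=A_hx_{t-1}+hBu_t,\quad (x_t,u_t)\in\mathcal X\times\mathcal U, \tag{1}
$$

where $y=(x_t,u_t)_{t=1}^N$ and $x_0=\bar x$. The sets $\mathcal X=\{C_xx\le d_x\}$ and $\mathcal U=\{C_uu\le d_u\}$ are products of bounded local polytopes, with $d_x,d_u>0$.

We use the inner product $\langle a,b\rangle=h\sum_ta_t^Tb_t$ and its norm $\|\cdot\|$. The dynamics are written $\mathbf Ay=\mathbf b$, with $(\mathbf Ay-\mathbf b)_t=(A_hx_{t-1}+hBu_t-x_t)/h$, and the inequalities are written $\mathbf Cy\le\mathbf d$. For $z=(\lambda,\mu)$ with $\mu\ge0$, the dual function is

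$$
D(z)=-\tfrac12\|\mathbf A^T\lambda+\mathbf C^T\mu\|^2+\lambda_1^TA_h\bar x-\langle\mu,\mathbf d\rangle . \tag{2}
$$

Its Hessian is $-T$, where $T=[\mathbf A^T\ \mathbf C^T]^T[\mathbf A^T\ \mathbf C^T]$.

### A. Assumptions and definitions

Let $\mathbb X_N$ be the set of $\bar x\in\mathcal X$ for which (1) is feasible. The following is assumed throughout.

*Assumption 1:* $N\ge\max(2,2|A|)$, and $\bar x\in\beta\mathbb X_N$ for some $\beta\in(0,1)$.

We denote the solution by $y^*$ and an optimal multiplier by $z^*=(\lambda^*,\mu^*)$, and we set $K=|\bar x|/(1-\beta)$.

*Definition 1:* A *split step matrix* is a positive definite $L=\operatorname{blkdiag}(L_\lambda,L_\mu)$ with $L\succeq T$.

The cold-started generalized accelerated gradient method (GAGM) of [6] is, with $z^0=z^{-1}=0$,

$$
\bar z^k=z^k+\tfrac{k-1}{k+2}(z^k-z^{k-1}),\qquad z^{k+1}=\arg\min_{z:\,\mu\ge0}\|z-\bar z^k-L^{-1}\nabla D(\bar z^k)\|_L . \tag{3}
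$$

In [6], $L$ is split, and $L_\lambda,L_\mu$ are block diagonal over the subsystems.

### B. Notation

The Euclidean norm is $|\cdot|$, and $\|a\|_L^2=\langle a,La\rangle$. For a sequence $a$ we write $\Delta a_t=a_{t+1}-a_t$, $a'=\Delta a/h$ and $\operatorname{TV}(a)=\sum_t|\Delta a_t|$, over the indices where these are defined. We always set $\lambda_{N+1}=0$.

The letter $c$ denotes positive constants that depend only on the plant (including $M$), the constraint sets, and the design parameters $\eta,\alpha$ below. They never depend on $N$, $\bar x$, $\beta$ or $k$.

## III. Distributed algorithm

We begin with the basis in which messages are expressed. Halve $\{1,\dots,N\}$ repeatedly, as evenly as possible. After $m$ halvings there are at most $2^m$ blocks, and a block with $\ell$ elements has $(\ell-1)h\le2^{-m}$. Let $S_m$ be the space of sequences that are affine on each block, and let $S_{-1}=\{0\}$. Let $\Pi_m$ be the orthogonal projector onto $S_m\ominus S_{m-1}$. It has rank at most $2^{m+1}$, and $\sum_m\Pi_m=I$.

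Choose an orthonormal basis of each of these subspaces. This gives $N$ basis sequences, indexed by $\omega$, each with a level $m(\omega)$. The coefficient $a_\omega$ of a vector-valued sequence is taken componentwise.

On a block $J$ with first index $t_0$ and $\ell$ elements, the Cauchy–Schwarz inequality gives

$$
h\sum_{t\in J}|a_t-a_{t_0}|^2\le(\ell-1)h\operatorname{TV}(a|_J)^2\le((\ell-1)h)^2\|(a|_J)'\|^2 .
$$

After subtracting the affine sequence through the first two values, this estimate can be applied twice. Since $\|\Pi_ma\|\le\operatorname{dist}(a,S_{m-1})$, we obtain

$$
\|\Pi_ma\|\le c\min\left\{2^{-m/2}(\|a\|+\operatorname{TV}(a)),\ 2^{-m}(\|a\|+\|a'\|),\ 4^{-m}(\|a\|+\|a''\|)\right\}. \tag{4}
$$

Next we decompose the problem. For $j\ne i$, there is a *state link* from $j$ to $i$ if $A_{ij}\neq0$, and an *input link* if $B_{ij}\ne0$. On a link $l$, the signal $s^l$ is $x^j$ or $u^j$, and node $i$ holds a copy $v^l$ of it. The initial state $\bar x^j$ is sent once over each state link.

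The local variable $\xi_i$ consists of $y_i=(x^i,u^i)$ and the copies held by node $i$. The set $\mathcal Y_i$ is defined by the constraints and dynamics of subsystem $i$, with the copies in place of the neighbors' signals.

Each link has a weight $W^l=\sum_mW^l_m\Pi_m$, where

$$
W^l_m=\eta+\eta^22^{3m/2}\ \text{ on state links},\qquad W^l_m=\eta\ \text{ on input links}. \tag{5}
$$

The sender transfers a part of its cost to the receiver:

$$
g_i(\xi_i)=\tfrac12\|y_i\|^2+\tfrac12\sum_{l\text{ into }i}\|v^l\|_{W^l}^2-\tfrac12\sum_{l\text{ out of }i}\|s^l\|^2_{W^l}.
$$

Let $g=\sum_ig_i$ and $\mathcal Y=\prod_i\mathcal Y_i$, and let $v,s,W$ collect all links. The transfers cancel when $v=s$. Therefore

$$
\widetilde D(\nu):=\min_{\xi\in\mathcal Y}\ g(\xi)+\langle\nu,v-s\rangle\le V .
$$

This minimization separates over the nodes. We denote the minimizer by $\xi(\nu)$, its $y$-part by $y(\nu)$, and its residual $v-s$ by $\rho(\nu)$. We also set

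$$
\tilde e(\nu)=V-\widetilde D(\nu),\qquad \Lambda=3W^{-1}.
$$

*Proposition 1:* There is $\eta\in(0,1]$, depending only on the plant, such that $\xi(\nu)$ exists and is unique, and for all $\nu,\hat\nu$,

$$
\tilde e(\hat\nu)-\tilde e(\nu)+\tfrac12\|\rho(\hat\nu)-\rho(\nu)\|^2_{\Lambda^{-1}}+\tfrac14\|y(\hat\nu)-y(\nu)\|^2\le\langle\rho(\hat\nu),\nu-\hat\nu\rangle . \tag{6}
$$

Define $\nu^*$ on a link $l$ from $j$ to $i$ by

$$
\nu^{*l}_t=-(W^ls^{*l})_t-\begin{cases}A_{ij}^T\lambda^{*i}_{t+1}&\text{on a state link},\\ B_{ij}^T\lambda^{*i}_t&\text{on an input link},\end{cases} \tag{7}
$$

where $s^*$ consists of the signals of $y^*$. Then $y(\nu^*)=y^*$, $\rho(\nu^*)=0$ and $\tilde e(\nu^*)=0$.

*Proof.* Let $\xi$ be a difference of two points of $\mathcal Y$, and put $S=\|y\|^2+\|v\|_W^2$. The local dynamics give $\|x'\|^2\le c(\|y\|^2+\|v\|^2)$. By the second bound in (4), and since $\sum_m2^{3m/2}4^{-m}<\infty$,

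$$
\|s\|_W^2\le c\eta\|y\|^2+c\eta^2(\|y\|^2+\|v\|^2)\le c\eta S .
$$

The last step uses $\eta\|v\|^2\le\|v\|_W^2$, and these constants do not depend on $\eta$. Choose $\eta$ so that $\|s\|_W^2\le S/4$. Then

$$
2g(\xi)=S-\|s\|_W^2\ge\tfrac12S+\|s\|_W^2\ge\tfrac12\|y\|^2+\tfrac13\|v-s\|_W^2 .
$$

In particular $g$ is strongly convex on the nonempty polyhedron $\mathcal Y$, so $\xi(\nu)$ exists and is unique.

The quantity $\widetilde D(\hat\nu)+\langle\rho(\hat\nu),\nu-\hat\nu\rangle-\widetilde D(\nu)$ is the amount by which the objective defining $\widetilde D(\nu)$ at $\xi(\hat\nu)$ exceeds its minimum. By first-order optimality it is at least $g(\xi(\hat\nu)-\xi(\nu))$. This proves (6).

Finally, consider the point $y=y^*$, $v=s^*$, with multipliers $\lambda^*,\mu^*$ for the local dynamics and inequalities. Stationarity with respect to $v$ is (7). After substitution of (7), stationarity with respect to $y$ is that of (1). Hence this point is $\xi(\nu^*)$. □

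We fix this $\eta$. Taking either argument of (6) equal to $\nu^*$ gives

$$
\tfrac12\|\rho(\nu)\|^2_{\Lambda^{-1}}+\tfrac14\|y(\nu)-y^*\|^2\le\tilde e(\nu)\le\tfrac12\|\nu-\nu^*\|_\Lambda^2 . \tag{8}
$$

It remains to schedule the coefficients. Fix $\alpha\in(0,\frac18]$ and let

$$
\theta_m=\tfrac14(1-2^{-\alpha})2^{-\alpha m},\qquad b_{m,k}=\frac{\theta_m}{r_m}(k-r_m)_+^2 ,
$$

where $r_m$ is the least power of two that is at least $2^{m-1}/\theta_m$. Then

$$
\sum_m\theta_m\le\tfrac14,\qquad\sum_\omega\frac1{r_{m(\omega)}}\le1,\qquad\frac{r_m^2}{\theta_m}\le c\,2^{(2+3\alpha)m}. \tag{9}
$$

By the middle inequality and Kraft's theorem, there is a binary prefix code in which the word for $\omega$ has length $\log_2r_{m(\omega)}$. Assign round $k$ to $\omega$ if the binary digits of $k$, read from the least significant one, begin with that word. Each $\omega$ then recurs with period $r_{m(\omega)}$, and no round is assigned twice.

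---

*Algorithm 1:* **Multirate distributed algorithm**

Both ends of every link keep its components of $p^k$ and $\nu^k$. Initialize $p^1=0$.

**For** $k\ge1$, each node performs the following steps.

1) On each of its links, compute
$$
\nu^k=\frac{k\,p^k+\sum_mb_{m,k}\,\nu^{k-r_m}}{k+\sum_mb_{m,k}} .
$$

2) Solve the local part of the problem defining $\xi^k=\xi(\nu^k)$.

3) If round $k$ is assigned to $\omega$, let $m=m(\omega)$. On each link, the two ends exchange $\sum_jj\,v^j_\omega$ and $\sum_jj\,s^j_\omega$, summed over the rounds $j\ge1$ with $k-r_m<j\le k$.

4) Let $G$ be the first of these sums minus the second, and let $G^-$ be the previous such difference for $\omega$, initially zero. Set
$$
p^{k+1}_\omega=p^k_\omega+\sigma(2G-G^-),\qquad\sigma=\frac{\theta_mW^l_m}{12\,r_m^2}.
$$
All other coefficients of $p$ are unchanged. In an unassigned round, $p^{k+1}=p^k$.

---

Each message is one vector of the dimension of a local state or input.

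*Theorem 1:* For every $\nu$ and every $k\ge1$, Algorithm 1 satisfies

$$
\tilde e(\nu^k)\le\frac{r_0}{\theta_0}\left(2\tilde e(\nu)+\frac4{k^2}\sum_m\frac{r_m^2}{\theta_m}\|\Pi_m\nu\|_\Lambda^2\right). \tag{10}
$$

*Proof.* Fix $k$. For $1\le j\le k$, write $e_j=\tilde e(\nu^j)$ and $\rho^j=\rho(\nu^j)$. Set $\rho^j=0$ for all other $j$.

Apply (6) with $\hat\nu=\nu^j$. Take the other point to be $\nu$, with weight $j$, and $\nu^{j-r_m}$, with weight $b_{m,j}$. Adding these inequalities and using step 1 gives

$$
j(e_j-\tilde e(\nu))+\sum_mb_{m,j}\left(e_j-e_{j-r_m}+\tfrac12\|\rho^j-\rho^{j-r_m}\|^2_{\Lambda^{-1}}\right)\le j\langle\rho^j,\nu-p^j\rangle . \tag{11}
$$

We sum (11) over $j\le k$, and bound the right-hand side one link and one coefficient at a time. Let $r=r_{m(\omega)}$. Let $I_1,I_2,\dots$ be the intervals of $r$ integers that end at the rounds assigned to $\omega$. Put

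$$
G_n=\sum_{j\in I_n}j\rho^j_\omega,\qquad G_0=0,\qquad \hat p_n=\sigma(G_1+\dots+G_n).
$$

For $j\in I_n$ with $1\le j\le k$, the coefficient $p^j_\omega$ equals $p_n:=\hat p_{n-1}+\sigma G_{n-1}$. Expanding squares gives

$$
G_n^T(\nu_\omega-p_n)=\frac{|\hat p_{n-1}-\nu_\omega|^2-|\hat p_n-\nu_\omega|^2}{2\sigma}+\frac\sigma2\left(|G_n-G_{n-1}|^2-|G_{n-1}|^2\right).
$$

Moreover,

$$
G_n-G_{n-1}=\sum_{j\in I_n,\ j\ge1}\left[(j-r)_+(\rho^j_\omega-\rho^{j-r}_\omega)+\min(j,r)\rho^j_\omega\right].
$$

The Cauchy–Schwarz inequality and $\min(j,r)^2\le jr$ therefore give

$$
\sum_nG_n^T(\nu_\omega-p_n)\le\frac{|\nu_\omega|^2}{2\sigma}+\sigma r\sum_{j\ge1}\left[(j-r)_+^2|\rho^j_\omega-\rho_\omega^{j-r}|^2+jr|\rho^j_\omega|^2\right].
$$

Insert the value of $\sigma$, use $\theta_m\le\frac14$, and sum over links and coefficients:

$$
\begin{aligned}
\sum_{j\le k}j\langle\rho^j,\nu-p^j\rangle\le{}&\sum_m\frac{2r_m^2}{\theta_m}\|\Pi_m\nu\|_\Lambda^2+\frac14\sum_m\sum_{j\ge1}b_{m,j}\|\rho^j-\rho^{j-r_m}\|^2_{\Lambda^{-1}}\\
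&+\frac1{16}\sum_{j\le k}j\|\rho^j\|^2_{\Lambda^{-1}} .
\end{aligned} \tag{12}
$$

Define

$$
R=\sum_m\ \sum_{(k-r_m)_+<j\le k}b_{m,j+r_m}e_j .
$$

In the double sum of (12), the terms with $j\le k$ are absorbed by the left-hand side of (11). By (8), the terms with $j>k$ contribute at most $R/2$, and the last sum in (12) contributes at most $\frac18\sum_jje_j$.

We also have $b_{m,j+r_m}-b_{m,j}\le2\theta_mj$. By (9), it follows that

$$
\sum_{j\le k}\Big[je_j+\sum_mb_{m,j}(e_j-e_{j-r_m})\Big]\ge\frac12\sum_{j\le k}je_j+R .
$$

Together these estimates give

$$
\frac R2\le k^2\tilde e(\nu)+\sum_m\frac{2r_m^2}{\theta_m}\|\Pi_m\nu\|_\Lambda^2 .
$$

The term of $R$ with $m=0$ and $j=k$ is $\theta_0k^2e_k/r_0$, which proves (10). □

## IV. Lagrange multiplier norm bounds

To use Theorem 1, we need $\|\Pi_m\nu^*\|_\Lambda$ to decay quickly in $m$, uniformly in $N$. In this section $x,u,\lambda,\mu$ denote the optimal values.

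Let $\phi_t=hC_x^T\mu^x_t$, where $\mu^x$ is the multiplier of the state constraints, and let $q_t=A^T\lambda_{t+1}+x_t$. With $P_{\mathcal U}$ the projection onto $\mathcal U$, the KKT conditions give

$$
\lambda_t=A_h^T\lambda_{t+1}+hx_t+\phi_t,\qquad -\Delta\lambda_t=\phi_t+hq_t,\qquad u_t=P_{\mathcal U}(-B^T\lambda_t), \tag{13}
$$

$$
\phi_t^Tw\le h\,d_x^T\mu_t^x=\phi_t^Tx_t\quad\text{for all }w\in\mathcal X. \tag{14}
$$

*Lemma 1:* We have $|\bar x|^2\le cV$. Each of the following is at most $cK$:

$$
h\sum_t|\mu_t|,\qquad \sum_t|\phi_t|,\qquad \operatorname{TV}(\lambda),\qquad \max_t\left(|x_t|+|u_t|+|\lambda_t|+|q_t|\right).
$$

*Proof.* Since $h|A|\le\frac12$, the powers $A_h^{\pm t}$ are bounded by $c$ for $t\le N$. Hence

$$
|x_t|\le c(|\bar x|+\|u\|),\qquad |\bar x|\le c(|x_t|+\|u\|)
$$

for every $t$. The second inequality gives $|\bar x|^2\le cV$.

There is a trajectory $\hat y$ with

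$$
\mathbf A\hat y=\mathbf b,\qquad \mathbf C\hat y\le\tfrac{1+\beta}2\mathbf d,\qquad \|\hat y\|\le c|\bar x| .
$$

If $|\bar x|$ is below a suitable constant, take the response to $u=0$. Otherwise take $\beta$ times a feasible trajectory for $\bar x/\beta$, and use that the constraint sets are bounded.

Optimality gives $\|y^*\|\le\|\hat y\|$, so $|x_t|\le c|\bar x|$. Stationarity and complementarity give

$$
\tfrac{1-\beta}2\langle\mu,\mathbf d\rangle\le\langle\mu,\mathbf C(y^*-\hat y)\rangle=\langle y^*,\hat y-y^*\rangle\le c|\bar x|^2\le c|\bar x| .
$$

Since $\mathbf d>0$, this bounds $h\sum|\mu_t|$ and $\sum|\phi_t|$. The first equation of (13) then bounds $\lambda_t$, and hence $q_t$. The other two equations bound $\operatorname{TV}(\lambda)$ and $u_t$. □

The next lemma is a discrete form of the classical difference quotient argument. Lipschitz regularity is known in continuous time under independence conditions on the active constraints [9]. We need less, and give a proof that requires no such conditions.

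*Lemma 2:* We have $\|u'\|+\|x''\|\le cK$.

*Proof.* For $1\le t\le N-1$,

$$
\Delta x_t=A_h\Delta x_{t-1}+hB\Delta u_t,\qquad\Delta\lambda_t=A_h^T\Delta\lambda_{t+1}+h\Delta x_t+\Delta\phi_t .
$$

Put $\pi_t^-=\Delta\lambda_t^TA_h\Delta x_{t-1}$ and $\pi_t^+=\Delta\lambda_t^T\Delta x_t$.

Projections are firmly nonexpansive, so $|\Delta u_t|^2\le-\Delta\lambda_t^TB\Delta u_t$. The first equation then gives $h|\Delta u_t|^2\le\pi_t^--\pi_t^+$. By (14), $\Delta\phi_t^T\Delta x_t\ge0$, so the second equation gives $\pi_{t+1}^-\le\pi_t^+$. Summing,

$$
h\sum_{t=1}^{N-1}|\Delta u_t|^2\le\pi_1^--\pi^+_{N-1}=-(\phi_1+hq_1)^TA_h\Delta x_0+(\phi_{N-1}+hq_{N-1})^T\Delta x_{N-1}.
$$

Since $\bar x,x_N\in\mathcal X$, (14) gives $\phi_1^T\Delta x_0\ge0$ and $\phi_{N-1}^T\Delta x_{N-1}\le0$. By Lemma 1, $|\Delta x_t|\le chK$, so all remaining terms are at most $ch^2K^2$. Thus $\|u'\|\le cK$. Taking differences in $x'_t=Ax_t+Bu_{t+1}$ bounds $x''$. □

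*Theorem 2:* For every $m$,

$$
\|\Pi_m\nu^{*l}\|_\Lambda^2\le\begin{cases}cK^22^{-5m/2}&\text{on state links},\\ cK^22^{-m}&\text{on input links}.\end{cases}
$$

*Proof.* By (7), (4) and Lemma 1,

$$
\|\Pi_m\nu^{*l}\|_\Lambda^2\le6W_m^l\|\Pi_ms^{*l}\|^2+cK^22^{-m}/W_m^l .
$$

By (4) and Lemma 2, $\|\Pi_ms^{*l}\|^2$ is at most $cK^22^{-4m}$ on state links and $cK^22^{-2m}$ on input links. Now insert (5). □

*Remark 1:* The exponent $3/2$ in (5) balances the two terms. One coefficient per round requires periods that grow faster than $2^m$, so the sum in (10) calls for decay faster than $2^{-2m}$. A constant weight yields only $2^{-m}$, because the costate may jump.

## V. Iteration bounds

*Theorem 3:* Suppose that Assumption 1 holds, and let $y^k=y(\nu^k)$ be generated by Algorithm 1. Every $y^k$ satisfies the state and input constraints, and $\widetilde D(\nu^k)\le V$. For all $N$ and $k\ge1$,

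$$
V-\widetilde D(\nu^k)+\|y^k-y^*\|^2+\|\mathbf Ay^k-\mathbf b\|^2\le\frac{cV}{(1-\beta)^2}\,k^{-a},
$$

where

1) $a=2$ if $B_{ij}=0$ for all $i\ne j$;

2) $a=2/(2+3\alpha)$ in general.

*Proof.* The local dynamics give $\|\mathbf Ay^k-\mathbf b\|\le c\|\rho(\nu^k)\|$. By (8) and Lemma 1, it is therefore enough to prove $\tilde e(\nu^k)\le cK^2k^{-a}$.

In case 1, take $\nu=\nu^*$ in (10). By (9) and Theorem 2, the sum in (10) is at most $cK^2\sum_m2^{(3\alpha-1/2)m}\le cK^2$.

In case 2, take $\nu=\sum_{m\le\bar m}\Pi_m\nu^*$. By (8) and Theorem 2, $\tilde e(\nu)\le cK^22^{-\bar m}$. The sum in (10) is at most $cK^22^{(1+3\alpha)\bar m}$. Choose $\bar m$ with $k^a\le2^{\bar m}<2k^a$. □

With state coupling, $O((1-\beta)^{-1}\epsilon^{-1/2})$ numbers per link thus suffice for relative accuracy $\epsilon$, however large $N$ is.

*Remark 2:* If whole trajectories may be sent, the rate $1/k^2$ also holds uniformly with input coupling. Indeed, (6) shows that $\Lambda$ is a valid step matrix for $\widetilde D$, and Theorem 2 gives $\|\nu^*\|_\Lambda\le cK$.

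We now turn to GAGM, and write $e(z)=V-D(z)$. By [2, Lemma 2.3], applied in the inner product of $L$, every $z$ with $\mu\ge0$ satisfies

$$
e(z^{k+1})+\tfrac12\|z^{k+1}-z\|_L^2\le e(z)+\tfrac12\|\bar z^k-z\|_L^2 . \tag{15}
$$

The first part of the next lemma is standard. The second part is a converse: an iteration that has converged quickly cannot have moved far.

*Lemma 3:* Let $k\ge1$.

1) For every $z$ with $\mu\ge0$, $\ e(z^k)\le2e(z)+2\|z\|_L^2/(k+1)^2$.

2) If $e(z^j)\le\Gamma/(j+1)$ for $0\le j<k$, then $\|z^k\|_L^2\le24\Gamma k$.

*Proof.* Let $\tau_j=(j+1)/2$ and $w^j=\tau_jz^j-(\tau_j-1)z^{j-1}$. Apply (15), with index $j$, at the point $(1-\tau_{j+1}^{-1})z^j+\tau_{j+1}^{-1}z$. Convexity of $e$ gives

$$
\tau_{j+1}^2e(z^{j+1})+\tfrac12\|w^{j+1}-z\|_L^2\le(\tau_{j+1}^2-\tau_{j+1})e(z^j)+\tau_{j+1}e(z)+\tfrac12\|w^j-z\|_L^2 .
$$

The coefficient of $e(z^j)$ is at most $\tau_j^2$, and it vanishes for $j=0$. Summing over $j<k$ and using $\sum_{j=1}^k\tau_j\le2\tau_k^2$ proves 1).

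For 2), put

$$
E_j=(j+1)^2\left(e(z^j)+\tfrac12\|z^j-z^{j-1}\|_L^2\right).
$$

Inequality (15) at the point $z^j$ gives $E_{j+1}\le E_j+(2j+3)e(z^j)$. Hence $E_j\le3\Gamma(j+1)$ for $j\le k$, and so $\|z^j-z^{j-1}\|_L\le\sqrt{6\Gamma/j}$. Now sum over $1\le j\le k$. □

Consider step matrices that satisfy

$$
\|z\|_L^2\le\gamma\left(\|\lambda'\|^2+\|\mu\|^2\right)\quad\text{for all }z. \tag{16}
$$

Since $\|\lambda\|\le\|\lambda'\|$, we have $\|z\|_T^2\le c(\|\lambda'\|^2+\|\mu\|^2)$. The right-hand side of (16), with $\gamma=c$, therefore defines a split step matrix. It is block diagonal over the subsystems, as required in [6].

*Theorem 4:* Suppose that Assumption 1 holds and that $L$ is a split step matrix satisfying (16). Then, for $k\ge1$, GAGM satisfies

$$
e(z^k)\le\frac{c(1+\gamma)V}{(1-\beta)^2}\min\left\{\frac1k,\frac N{k^2}\right\}.
$$

*Proof.* Extend $z^*$ by zero for $t>N$. For $1\le w\le N$, let

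$$
\tilde z_t=\frac1w\sum_{s=t}^{t+w-1}z^*_s .
$$

This averaging commutes with $z\mapsto\mathbf A^T\lambda+\mathbf C^T\mu$, so it does not increase the norm in (2). Write $d=(d_x,d_u)$. By (2) and (13),

$$
e(\tilde z)\le\sum_{t<w}\left(1-\frac tw\right)\left[(\phi_t+hq_t)^TA_h\bar x-h\,d^T\mu_t^*\right]\le c(w-1)hK^2 .
$$

The last step uses $\phi_t^T\bar x\le h\,d^T\mu^*_t$, from (14), and Lemma 1.

Bounding each sum of squares by the largest term times the sum gives

$$
\|\tilde\lambda'\|^2+\|\tilde\mu\|^2\le\frac{\operatorname{TV}(\lambda^*)^2+\left(h\sum_t|\mu^*_t|\right)^2}{wh}\le\frac{cK^2}{wh}.
$$

Apply Lemma 3(1) with $z=\tilde z$ and $w=\lceil N/k\rceil$. Note that $w=1$ when $k\ge N$. □

## VI. Example

We show analytically that the rate $1/k$ in Theorem 4 cannot be improved. Consider two scalar subsystems, coupled through their states:

$$
\dot x^1=\tfrac14(x^2+u^1),\qquad\dot x^2=0,\qquad|x^1|\le\tfrac14,\quad|x^2|\le3,\quad|u^1|,|u^2|\le\tfrac32 .
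$$

Let $\bar x=(0,2)$. The input $u^1=-\frac32$ is feasible from $(0,\frac52)$, so Assumption 1 holds with $\beta=\frac45$ for all $N\ge2$.

*Theorem 5:* Run GAGM on this problem with any split step matrix, which may depend on $N$ and $\bar x$. If $k\ge1$, $e(z^j)\le\Gamma/(j+1)$ for $0\le j<k$, and $N\ge48\Gamma k$, then

$$
e(z^k)\ge\frac1{1536\,\Gamma k}.
$$

*Proof.* The constraint $x_N^1\le\frac14$ forces $h\sum_tu^1_t\le-1$. Hence $\|u^1\|\ge1$ and $V\ge\frac52$. The response $y^0$ to $u=0$ has $x_t^1=th/2$ and cost at most $2+\frac18$, which is at most $V-\frac38$.

Every admissible input increases $x^1$ by at least $h/8$ per step. Therefore

$$
0\le x_t^{*1}\le\tfrac14-\tfrac18(1-th).
$$

For $0<\vartheta\le\frac12$, let $y^\vartheta=(1-\vartheta)y^*+\vartheta y^0$. This trajectory satisfies the dynamics and has cost at most $V-\frac38\vartheta$. It can violate only the upper bound on $x^1$, and

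$$
x_t^{\vartheta,1}-\tfrac14\le\tfrac\vartheta4-\tfrac1{16}(1-th).
$$

So the bound is violated at no more than $4\vartheta N+1$ steps, each time by at most $\vartheta/4$. Let $\tilde y$ be $y^\vartheta$ with $x^1$ clipped at $\frac14$. Then

$$
\mathbf C\tilde y\le\mathbf d,\qquad \|\tilde y\|\le\|y^\vartheta\|,\qquad \|\tilde y-y^\vartheta\|\le\tfrac\vartheta4\sqrt{4\vartheta+h}.
$$

Evaluating the Lagrangian at $\tilde y$ gives, for every $z$ with $\mu\ge0$,

$$
D(z)\le\tfrac12\|\tilde y\|^2+\langle\mathbf A^T\lambda,\tilde y-y^\vartheta\rangle\le V-\tfrac38\vartheta+\tfrac\vartheta4\sqrt{4\vartheta+h}\,\|\mathbf A^T\lambda\| .
$$

Because $L$ is split, $\|\mathbf A^T\lambda\|\le\|\lambda\|_{L_\lambda}\le\|z\|_L$. Taking $\vartheta=1/(8S)$ shows that

$$
\|z\|_L^2\le S\ \text{ and }\ 1\le S\le N/2\quad\Longrightarrow\quad e(z)\ge\frac1{64S}. \tag{17}
$$

Since $\Gamma\ge e(0)=V\ge1$, we may take $S=24\Gamma k$. Lemma 3(2) completes the proof. □

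Thus no choice of split step matrices gives a bound $o(1/k)$ that is uniform in $N$. For the matrices of Theorem 4 with fixed $\gamma$, the constant $\Gamma$ is independent of $N$. On this example they need $\Theta(1/\epsilon)$ iterations once $N\ge c/\epsilon$, with constants that also depend on $\gamma$.

*Remark 3:* By (17), $\|z^*\|_L^2>N/2$ for every split $L$, whereas $\|z^*\|_T^2=2V$ stays bounded. The large parts of $\lambda^*$ and $\mu^*$ cancel in $\mathbf A^T\lambda^*+\mathbf C^T\mu^*$, but a split matrix charges for them separately. The constant in the $1/k^2$ bound of [6] must therefore grow with $N$.

*Remark 4:* The proof of Theorem 5 uses only (15) and $L_\lambda\succeq\mathbf A\mathbf A^T$. It also applies when the inequalities are kept in the inner minimization, as in [7].

**TABLE I.** Communication per link for relative dual accuracy $\epsilon$, with the plant and $\beta$ fixed and $N$ large. The first row is the worst case.

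| Method | Rounds | Vectors per round | Total |
|---|---|---|---|
| GAGM with (16), $\gamma$ fixed | $\Theta(1/\epsilon)$ | $N$ | $\Theta(N/\epsilon)$ |
| Algorithm 1, state coupling | $O(\epsilon^{-1/2})$ | 1 | $O(\epsilon^{-1/2})$ |
| Algorithm 1, general coupling | $O(\epsilon^{-1-3\alpha/2})$ | 1 | $O(\epsilon^{-1-3\alpha/2})$ |

## VII. Conclusions and future work

For a fixed plant and feasibility margin, faster sampling need not increase the communication in DMPC. With state coupling, one coefficient per round suffices for the rate $1/k^2$. Split step matrices can remove the dependence of the iteration count on $N$, but only at the rate $1/k$.

The analysis assumes exact local solves and real-valued messages. Its constants are large, depend on the number of subsystems, and have not been optimized or tested in simulations. We have not shown that the exponents in Theorem 3 are optimal among all protocols. In particular, it remains open whether $1/k^2$ is attainable with input coupling and one coefficient per round.
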